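# Limits of Learned Artifact Removal in Online Regularization by Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Regularization by Denoising (RED) reads only a minibatch of the measurements in each iteration, and its prior can be trained end-to-end as a deep equilibrium model. Such training is meant to remove the artifacts of sampling along with those of the imaging system. Existing theory bounds the sampling artifacts for a given prior and leaves open how small the best prior can make them. We show that no contractive prior removes them. For images with $d$ Gaussian degrees of freedom, noise variance $\sigma^2$, step size $\gamma$ and minibatch size $w$, the mean squared error at equilibrium is at least $\gamma\sigma^2d/(w(C+2\ln\chi))$. Here $\chi$ is a restricted condition number of the measurements and $C$ is universal. The bound needs no smoothness and is uniform in the number of measurements, the regularization parameter and the contraction factor. The logarithm is necessary. For many measurements and small steps, symmetric affine priors cannot go below $\gamma\sigma^2d/(2w)$, and the largest factor by which a contractive prior can improve on this level is $(1+o(1))\ln\chi/\pi^2$. An explicit nonsymmetric linear prior attains this factor.

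## 1 Introduction

Plug-and-Play Priors (PnP) [1] and Regularization by Denoising (RED) [2] reconstruct an image by iterating a measurement model together with a denoiser. Deep Equilibrium Models (DEQ) [3] allow the denoiser to be trained for the quality of the resulting fixed point [4]. When there are many measurements, online algorithms [5–7] reduce the cost of an iteration by reading a random minibatch of them. The iterates then keep fluctuating, and the convergence bounds contain a term that does not decay.

SGD-Net [8] and Online Deep Equilibrium RED (ODER) [9] train the prior inside the online iteration. Both are described as learning to remove the artifacts of sampling as well as those of the imaging system. It is not clear how far this is possible. A trained prior may depend on the step size and the minibatch size, may have structure at the scale of the fluctuations, and may use unobserved pixels as memory. Upper bounds for a fixed prior do not show whether such a prior could make the error term vanish.

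This paper asks *how much of the minibatch error the best contractive prior can remove*. The answer is a logarithmic factor and no more. We prove a nonasymptotic lower bound for all contractive priors, determine its sharp constant for many measurements and small steps, and construct a prior that attains this constant. We also show that symmetric affine priors do not obtain the logarithmic gain, and that the lower bound fails once contraction is dropped.

The supplement contains complete proofs.

## 2 Background

**Inverse problems.** An image $x^*\in\mathbb R^n$ is observed through $b$ blocks $y_i=A_ix^*+e_i$. We use the least-squares data fidelity and its Hessian,
$$g=\frac1b\sum_{i=1}^bg_i,\qquad g_i(x)=\frac12\|y_i-A_ix\|^2,\qquad H=\frac1b\sum_{i=1}^bA_i^{\mathsf T}A_i .$$
The matrix $H$ may be singular. Recovery then depends on its eigenvalues restricted to the image model, as in the analysis of PnP in [11].

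**RED and DEQ.** Given a prior $\mathsf D:\mathbb R^n\to\mathbb R^n$ and $\tau>0$, batch RED solves $\nabla g(x)+\tau(x-\mathsf D(x))=0$. This equation comes from an explicit regularizer only when $\mathsf D$ has a symmetric Jacobian [10]. DEQ training does not impose symmetry, and convergence is usually secured by assuming that $\mathsf D$ is a contraction. Under this assumption, Liu et al. [9] bound the distance between the online iterates and the batch fixed point by $O(1/\sqrt w)$, up to a decaying term.

**Stochastic fixed-point iterations.** Related upper bounds appear in [5–7, 12]. The stationary law of a constant-step iteration is well understood when the operator is fixed and the step tends to zero [13, 14]. Recent work covers nonsmooth contractions [15], flat minima [16] and sharp Gaussian approximation [17]. These limits do not give a bound that holds uniformly over operators chosen after the step size, which is the situation in training.

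**Dissipative systems.** A gradient step on noisy data behaves like a resistor with thermal noise [18], and a contractive prior like a passive load. Sandberg, Delvenne and Doyle [19] derive limits on measurement from fluctuation and dissipation in physical devices. Our proofs borrow the van Trees argument [20], the resampling of Efron and Stein [21], Bussgang's linearization of Gaussian-driven systems [22] and Willems' available storage [23]. Our construction is a triangular model in the sense of Livšic [24].

To our knowledge, this work is the first to determine how far the error of online RED can be reduced over all contractive priors. The main new step combines two constraints on the memory of the iteration. An accurate reconstruction must give total weight close to one to its recent minibatches. On the other hand, giving weight $h_t$ to the minibatch drawn $t$ steps ago costs variance proportional to $t h_t^2$. The best compromise is $h_t\propto1/t$, which produces the logarithm.

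## 3 Online Equilibrium Model

### 3.1 Forward Pass

At step $k$, the minibatch $\mathcal I_k$ consists of $w$ independent uniform draws from $\{1,\dots,b\}$, counted with multiplicity. The forward pass of ODER is
$$x^k=x^{k-1}-\gamma\Big(\frac1w\sum_{i\in\mathcal I_k}\nabla g_i(x^{k-1})+\tau\big(x^{k-1}-\mathsf D(x^{k-1})\big)\Big).\tag{1}$$
Under the assumptions of Section 4, every step is a contraction with the same factor $\eta<1$. Runs started further and further in the past therefore converge in mean square to a stationary process $(x^k)_{k\in\mathbb Z}$, as usual for iterated random functions [25]. We call it the *online equilibrium*.

### 3.2 Online Loss

We measure a prior by
$$\ell(\mathsf D)=\mathbb E\|x^0-x^*\|^2,$$
where $x^0$ is the online equilibrium and the expectation is over the image, the noise and the minibatches. This is the limiting error of a long forward pass from any square-integrable initialization. A lower bound for all $\mathsf D$ thus applies to every architecture and every training method.

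In the *streaming model*, each draw of an index comes with fresh independent noise. We denote its loss by $\ell_\infty(\mathsf D)$. It is the limit of $\ell(\mathsf D)$ as $b\to\infty$ through repeated acquisitions of the same blocks (Lemma 4).

### 3.3 A Noise-Suppressing Prior

In the *$N$-fold subsampling problem*, the image consists of $d$ patches of $N$ pixels and is constant on each patch. The patch values are independent centered Gaussians with a common variance. Every $A_i$ reads the first pixel of every patch.

Let $\phi=\pi/(2N)$, $\psi_j=(2j-1)\phi$ and $\nu_j=\nu_0\theta^{-j}$ for $1\le j\le N$. Define two vectors and a lower triangular matrix by
$$u_j=\frac{\sin\phi}{\sqrt{\nu_j}},\quad v_j=\sqrt{\nu_j}\sin\psi_j,\quad M_{jj}=\nu_j,\quad M_{jl}=2\sqrt{\nu_j\nu_l}\cos(\psi_j-\psi_l)\ \ (l<j).\tag{2}$$
Supplement C chooses $\theta>1$, $\nu_0>0$ and an orthonormal basis so that $u$ is the all-ones patch and $v$ is the indicator of the observed pixel. We take $\tau=1/(2\gamma)$ and apply to each patch the prior
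$$\mathsf D=\kappa(I-\gamma F)(I+\gamma F)^{-1},\qquad F=M-vv^{\mathsf T},\qquad 0<\kappa<1.\tag{3}$$
This prior passes the observed pixel through a cascade of increasingly slow filters, whose states are stored in the patch itself.

## 4 Theoretical Analysis

We use three assumptions, and write $\varepsilon=\gamma\sigma^2/w$ throughout.

**Assumption 1.** *The blocks satisfy $\|A_i\|^2\le\lambda$, the noise vectors are independent $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $1\le w\le b$.*

The operators are otherwise arbitrary and deterministic.

**Assumption 2.** *The prior $\mathsf D$ is $\kappa$-Lipschitz for some $\kappa<1$, and $0<\gamma<1/(\lambda+\tau)$.*

These are the contraction and step-size conditions of [9]. We do not require differentiability, so ReLU networks are included. The prior may depend on all parameters of the problem, and $\kappa$ may be arbitrarily close to one.

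**Assumption 3.** *The image is $x^*=x^\circ+U\alpha$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns, $\alpha\sim\mathcal N(0,s^2I_d)$ and $x^\circ$ is square-integrable. The variables $x^\circ$, $\alpha$ and $(e_i)$ are independent, and*
$$H_U:=U^{\mathsf T}HU\succeq\frac{\sigma^2}{ws^2}I .$$

The last condition says that the images vary by at least the noise level of one minibatch in each of the $d$ directions. Some such condition is needed, since a prior can memorize an image that does not vary. We define the restricted condition number by
$$\mu=\frac{d}{\operatorname{tr}H_U^{-1}},\qquad \chi=\frac{\max\{\lambda,\operatorname{tr}H/d\}}{\mu}\ge1 .$$

**Theorem 1.** *There is a universal constant $C$ such that, under Assumptions 1–3,*
$$\ell(\mathsf D)\ge\frac{\varepsilon d}{C+2\ln\chi}.$$
*The same bound holds for $\ell_\infty(\mathsf D)$.*

The bound does not involve $b$, $\tau$ or $\kappa$. For comparison, suppose that $x^\circ=0$. Batch RED with $\mathsf D=\kappa UU^{\mathsf T}$ and $\kappa\uparrow1$ then has error $O(1/b)$ for fixed $H$. Additional measurements drive the batch error to zero, while no contractive prior does the same for the online error.

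**Theorem 2.** *Under Assumptions 1–3, suppose also that $\gamma\tau\le1/2$ and $\gamma\lambda\le\chi^{-2}$. Then*
$$\ell_\infty(\mathsf D)\ge\Big(\frac{\pi^2}2-o(1)\Big)\frac{\varepsilon d}{\ln\chi}\qquad\text{as }\chi\to\infty,$$
*where the $o(1)$ term depends only on $\chi$.*

This bound again covers all nonlinear contractions. The next theorem shows that a linear one attains it.

**Theorem 3.** *For $N$-fold subsampling with $N\ge3$, we have $\chi=N$. The prior (3) is a contraction, and*
$$\lim_{\gamma\to0}\,\lim_{\kappa\uparrow1}\frac{\ell_\infty(\mathsf D)}{\varepsilon d}\le\frac{\pi^2}{2\ln(4N/\pi^2)}+\frac{\pi^2}{4N}.$$

Hence the logarithm in Theorem 1 cannot be removed, and the constant in Theorem 2 cannot be increased. Our last result examines the roles of symmetry and contraction.

**Theorem 4.** *(a) Under Assumptions 1–3, every affine prior with a symmetric Jacobian satisfies*
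$$\ell_\infty(\mathsf D)\ge\Big(1-\frac{\gamma\lambda}8\Big)\frac{\varepsilon d}2 .$$
*(b) Consider $N$-fold subsampling with $N\ge2$ and $\tau=1/(2\gamma)$. For every $\delta>0$ there are linear priors, with Lipschitz constant $1+O(\gamma)$ and a stable forward pass for small $\gamma$, such that $\lim_{\gamma\to0}\ell_\infty(\mathsf D)/(\varepsilon d)\le\delta$.*

An asymmetric Jacobian, which prevents the interpretation of RED as an optimization method [10], can therefore reduce the online error. Part (b) shows that contraction, which is imposed to guarantee convergence, has a cost in accuracy.

## 5 Evaluation on Two Examples

Both examples are analytical. We report no experiments with trained networks.

### 5.1 Subsampling

For $N$-fold subsampling under Assumption 3, with $\tau=1/(2\gamma)$ and $\gamma\to0$, the theorems give the following optimal errors.

| Class of priors | Smallest $\ell_\infty/(\varepsilon d)$ |
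|---|---|
| Symmetric affine contractions | $1/2$ |
| All contractions | $(\pi^2/2+o(1))/\ln N$ |
| Linear priors with a stable forward pass | $0$ |

The middle entry describes both the lower and the upper limit in $\gamma$, as $N\to\infty$. Supplement D shows that the first entry is attained. The gain $\ln N/\pi^2$ grows slowly: the estimate in Theorem 3 falls below $1/2$ only when $N$ is about $5\times10^4$.

### 5.2 Tomographic Spectra

The noise in the last minibatch alone gives the elementary bound $\ell_\infty\ge\varepsilon\gamma\operatorname{tr}H$. Theorem 1 replaces $\gamma\operatorname{tr}H$ by the number of degrees of freedom, up to a logarithm.

Suppose that the $j$th eigenvalue of $H$ is of order $\|H\|j^{-1/2}$, as in idealized two-dimensional tomography. Suppose also that $\lambda\le n\|H\|$ and that $d$ is proportional to $n$. Then $\gamma\operatorname{tr}H=O(\sqrt n)$ and $\ln\chi=O(\ln n)$. The elementary bound is $O(\varepsilon\sqrt n)$, whereas Theorem 1 gives order $\varepsilon n/\ln n$.

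## 6 Conclusion and Future Work

A contractive prior can reduce the minibatch error of online RED by a logarithmic factor at most, and an asymmetric linear prior attains the optimal factor. Larger reductions at a given minibatch size and step require giving up contraction or changing the iteration, for example by averaging the iterates [26].

Our results concern iteration (1), which is the one analyzed in [9]. They do not cover the momentum and stratified sampling used in the experiments there. We have not determined the sharp constant for finite $b$ or large steps. It also remains open whether nonlinear priors with symmetric Jacobians can obtain the logarithmic gain, and whether DEQ training finds it.

# Supplementary Material

Supplements A–D prove Theorems 1–4 in order. We write $r$ for the loss divided by $\varepsilon d$, and set
$$c=2-\frac{\gamma\lambda}{1-\gamma\tau}\in(1,2),\qquad\eta=1-\gamma\tau(1-\kappa).$$
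For random vectors, let $\langle Z,Z'\rangle_*=\frac1d\mathbb E\langle Z,Z'\rangle$, with norm $\|\cdot\|_*$. Define
$$Q=\frac{\sqrt w}\sigma H_U^{-1/2}U^{\mathsf T}H,\qquad B=\frac\sigma{\sqrt w}H_U^{-1/2}.$$
The matrix $H^{1/2}UH_U^{-1/2}$ has orthonormal columns. Together with Assumption 3, this gives
$$QUB=I,\qquad\|Qx\|^2\le\frac\gamma\varepsilon x^{\mathsf T}Hx\le\frac{\gamma\lambda}\varepsilon\|x\|^2,\qquad\|B\|_F^2=\frac{\varepsilon d}{\gamma\mu},\qquad\|B\|\le s.\tag{4}$$
We often use $\gamma\mu\le\gamma\lambda<1$. In Supplements A and B, the constants in $O(\cdot)$ are universal.

## A Proof of Theorem 1

We decompose the equilibrium according to the age of the minibatches, and bound the sum of the pieces from both sides. By Lemma 4 it suffices to treat finite $b$. We may assume $r\le1/4$.

**Step 1: a small loss requires many blocks.** Even if $x^\circ$ is revealed, the posterior covariance of $\alpha$ given all the data is
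$$\big(bH_U/\sigma^2+I/s^2\big)^{-1}\succeq\frac{\sigma^2}{2b}H_U^{-1},$$
by Assumption 3 and $w\le b$. Hence $\ell\ge\sigma^2d/(2b\mu)$, that is, $w/b\le2r\gamma\mu$. In particular $r>0$ and $b\ge2$. Put
$$\beta=(1-1/b)^{-w},\qquad K=\big\lceil1/(\gamma\mu\sqrt r)\big\rceil\le2/(\gamma\mu\sqrt r).$$
Since $\ln\beta\le2w/b$, we have $\beta^K\le e^{8\sqrt r}$.

**Step 2: two martingales.** Let $\mathcal F_t$ be generated by $x^\circ$, $\alpha$, $(e_i)$ and the $t$ most recent minibatches $\mathcal I_0,\dots,\mathcal I_{-t+1}$. Let $\mathcal J_t$ be the set of indices in these minibatches. Define
$$\Delta_t=\mathbb E[Qx^0\mid\mathcal F_t]-\mathbb E[Qx^0\mid\mathcal F_{t-1}],$$
$$\zeta_i=\frac{BU^{\mathsf T}A_i^{\mathsf T}e_i}{\sigma^2},\qquad S_t=\sum_{i=1}^b\big(1-\beta^t\mathbf 1\{i\notin\mathcal J_t\}\big)\zeta_i .$$
A minibatch misses a given index with probability $1/\beta$. Thus $(S_t)$ is an $(\mathcal F_t)$-martingale with $S_0=0$.

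The $\zeta_i$ are centered, independent of each other and of the minibatches, and satisfy $\sum_i\|\zeta_i\|_*^2=b/w$. Using $1-1/\beta\le w/b$, we obtain
$$\|S_t\|_*^2=\frac bw(\beta^t-1),\qquad\|S_t-S_{t-1}\|_*^2=\frac bw\beta^t(1-1/\beta)\le\beta^t .\tag{5}$$
For $k\le K$, orthogonality of martingale increments gives
$$\langle Q(x^0-x^*),S_k\rangle_*=\sum_{t=1}^k\langle\Delta_t,S_t-S_{t-1}\rangle_*\le\beta^{K/2}\sum_{t=1}^K\|\Delta_t\|_* .$$
Averaging over $0\le k<K$ and applying Lemma 3 yields
$$\sum_{t=1}^K\|\Delta_t\|_*\ge1-O(r^{1/4}).\tag{6}$$

**Step 3: the harmonic sum.** Let $t_0=\lfloor\sqrt r/(\gamma\mu\chi)\rfloor<K$. Then
$$\sum_{t_0<t\le K}\frac1t\le1+\ln\frac K{t_0+1}\le\ln\frac{2e\chi}r .$$
For $t\le t_0$ we use the second bound of Lemma 2. For $t>t_0$ we use its first bound and the Cauchy–Schwarz inequality. This gives
$$\sum_{t=1}^K\|\Delta_t\|_*\le3\sqrt r+\sqrt{r\ln\chi+r\ln(2e/r)} .$$
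By comparison with (6), there is a universal $r_0\in(0,1/4]$ such that $r\le r_0$ implies $r\ln\chi\ge1/2$. The theorem follows with $C=1/r_0$. ∎

### A.1 Technical Lemmas for the Proof of Theorem 1

Let $\hat A_k$ and $\hat y_k$ stack the $A_i/\sqrt w$ and the $y_i/\sqrt w$ over $i\in\mathcal I_k$. The minibatch gradient is $\hat A_k^{\mathsf T}(\hat A_kx-\hat y_k)$. Moreover $\|\hat A_k\|^2\le\lambda$ and $\mathbb E\hat A_k^{\mathsf T}\hat A_k=H$.

**Lemma 1.** *Consider two runs of (1) with the same minibatches. Let $\delta^k$ be the difference of their iterates and $h_k$ the difference of their data $\hat y_k$. Then $\|\delta^k\|\le\eta\|\delta^{k-1}\|+\gamma\sqrt\lambda\|h_k\|$ and*
$$\|\delta^k\|^2-\|\delta^{k-1}\|^2\le\frac\gamma c\Big(\|h_k\|^2-\|c\hat A_k\delta^{k-1}-(c-1)h_k\|^2\Big).\tag{7}$$
*If the data agree, and the minibatches after time $0$ are independent of the data and the two states at time $0$, then*
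$$\sum_{k\ge0}\|Q\delta^k\|_*^2\le\|\delta^0\|_*^2/\varepsilon.\tag{8}$$

*Proof.* Put $p=\gamma\tau$ and abbreviate $\delta=\delta^{k-1}$, $\hat A=\hat A_k$, $h=h_k$. Then
$$\delta^k=(1-p)\Big(\delta-\frac\gamma{1-p}\hat A^{\mathsf T}(\hat A\delta-h)\Big)+p\,\delta_{\mathsf D},\qquad\|\delta_{\mathsf D}\|\le\kappa\|\delta\| .$$
The first claim follows because $\gamma\lambda<1-p$. Convexity of the squared norm gives
$$\|\delta^k\|^2\le\|\delta\|^2-2\gamma\langle\hat A\delta,\hat A\delta-h\rangle+\gamma(2-c)\|\hat A\delta-h\|^2,$$
and completing the square gives (7).

Under the last hypothesis, $\hat A_k$ is independent of $\delta^{k-1}$. By (7), $\mathbb E\|\delta\|^2$ decreases in each step by at least $\gamma\,\mathbb E\,\delta^{\mathsf T}H\delta$. Summing and using (4) proves (8). ∎

**Lemma 2.** *We have $\sum_{t\ge1}t\|\Delta_t\|_*^2\le r$. If $r\le1$, then also $\|\Delta_t\|_*\le3\gamma\mu\chi$ for every $t$.*

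*Proof.* Let $\tilde x^k$ be the equilibrium obtained by independently resampling all minibatches at times $\le0$. Given $\mathcal F_0$ and $\mathcal I_1,\dots,\mathcal I_k$, the vectors $x^k$ and $\tilde x^k$ are independent and identically distributed. By stationarity,
$$\|Q(x^k-\tilde x^k)\|_*^2=2\sum_{t>k}\|\Delta_t\|_*^2\qquad(k\ge0).$$
Also $\|x^0-\tilde x^0\|_*^2\le2r\varepsilon$, since a conditional variance is at most the conditional mean squared error. Summing over $k$ and using (8) proves the first bound.

For the second bound, resample only $\mathcal I_j$, where $j=-t+1$. Then $\Delta_t=\mathbb E[Q(x^0-\tilde x^0)\mid\mathcal F_t]$ and $\|x^0-\tilde x^0\|\le\|x^j-\tilde x^j\|$. Since $\nabla g_i(x)=A_i^{\mathsf T}A_i(x-x^*)-A_i^{\mathsf T}e_i$,
$$\mathbb E\|x^j-\tilde x^j\|^2\le\frac{2\gamma^2}{wb}\sum_i\mathbb E\|\nabla g_i(x^{j-1})\|^2\le\frac{4\gamma^2}w\big(\lambda^2\ell+\sigma^2\operatorname{tr}H\big).$$
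By (4), $\|\Delta_t\|_*^2\le4\gamma^3\lambda^3r/w+4\gamma^2\lambda\operatorname{tr}H/d\le8(\gamma\mu\chi)^2$. ∎

**Lemma 3.** *If $r>0$, then for every $K\ge1$,*
$$\frac1K\sum_{k=0}^{K-1}\langle Q(x^0-x^*),S_k\rangle_*\ge1-\sqrt r-\sqrt{2r\beta^K+\frac2{\gamma\mu K}} .$$
*The same holds in the streaming model, with $\beta=1$ and with $S_k$ the sum of the vectors $\zeta$ over the $kw$ draws at times $-k+1,\dots,0$.*

*Proof.* Let $\alpha'\sim\mathcal N(0,r\varepsilon I_d)$ be independent of everything else. Let $z_k$ be the state at time $0$ of the run started from $x^*+U\alpha'$ at time $-k$. By stationarity and (8),
$$\sum_{k\ge0}\|Q(z_k-x^0)\|_*^2\le2r.\tag{9}$$
Set $Z_k=S_k+B\alpha'/(r\varepsilon)-B\alpha/s^2$. Its three terms are orthogonal. For $k<K$, (4) and (5) give
$$\|Z_k\|_*^2\le k\beta^k+\frac1{\gamma\mu r}+1\le K\beta^K+\frac1{\gamma\mu r}.\tag{10}$$

Condition on $x^\circ$ and the minibatches. Then $S_k=\sum_ia_i\zeta_i$ with fixed coefficients, and $a_i=1$ for every block used by $z_k$. Let $B_l$ be the $l$th column of $B$. Consider the direction in which $\alpha$ moves by $-B_l$, $\alpha'$ moves by $B_l$, and each $e_i$ moves by $a_iA_iUB_l$.

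Along this direction, the starting point and all data used by $z_k$ are constant. The derivative of $z_k-x^*$ is therefore $UB_l$. The Gaussian score of the direction is the $l$th coordinate of $Z_k$. Gaussian integration by parts and $QUB=I$ give
$$\langle Q(z_k-x^*),Z_k\rangle_*=1 .$$
Since $x^0-x^*$ is independent of $\alpha'$, this can be rewritten as
$$\langle Q(x^0-x^*),S_k\rangle_*=1+\langle Q(x^0-x^*),B\alpha/s^2\rangle_*-\langle Q(z_k-x^0),Z_k\rangle_* .$$
By (4), the middle term is at most $\sqrt r$ in absolute value. Average over $k<K$ and bound the last term by (9), (10) and the Cauchy–Schwarz inequality.

In the streaming model, treat each draw as a separate block. Then $\|S_k\|_*^2=k$, and the argument is unchanged. ∎

**Lemma 4.** *Repeat every block equally often with independent noise, which leaves $H$, $\mu$ and $\chi$ unchanged. Then $\ell(\mathsf D)\to\ell_\infty(\mathsf D)$ as $b\to\infty$.*

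*Proof.* Let $\ell^K$ and $\ell^K_\infty$ be the errors in the two models after $K$ steps from $x^*$. Contraction gives $|\sqrt{\ell^K}-\sqrt\ell|\le\eta^K\sqrt\ell$, and likewise for $\ell_\infty$.

Couple the two $K$-step runs so that they coincide unless an index is drawn twice. This event has probability at most $(Kw)^2/b$. Conditionally on the indices, the mean squared difference of the runs is bounded uniformly in $b$. Hence $\ell^K\to\ell^K_\infty$. Now let $K\to\infty$. ∎

## B Proof of Theorem 2

We extract a scalar impulse response from the nonlinear iteration. Its partial sums must move from $-1$ to $1$, and dissipation forces the underlying path to stay near a unit sphere. The path therefore has length at least about $\pi$.

Consider any sequence of problems with $\chi\to\infty$. We may assume $r\le5/\ln\chi$, and Theorem 1 gives $1/r=O(\ln\chi)$. Put $L=\lceil\chi/r\rceil$. The hypotheses imply
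$$r\to0,\qquad c\to2,\qquad\gamma\lambda L\to0 .$$

**Step 1: inputs and outputs.** Pad the blocks with zero rows so that they have a common number of rows, at least $d$. Write $\hat y_k=\hat A_kx^*+(\sigma/\sqrt w)\hat e_k$, where the $\hat e_k$ are independent standard Gaussian vectors. Define
$$\omega_k=c\frac{\sqrt w}\sigma\hat A_k(x^{k-1}-x^*)-(c-1)\hat e_k .$$

Let epoch $j$ consist of steps $(j-1)L+1,\dots,jL$. Stack the matrices $\hat A_kUH_U^{-1/2}/\sqrt L$ over this epoch and take a polar decomposition $O_jP_j$, with $O_j^{\mathsf T}O_j=I_d$ and $P_j\succeq0$. The matrix $P_j^2$ is an average of $L$ independent positive semidefinite matrices, each with mean $I$ and bounded above by $\lambda H_U^{-1}$. Hence
$$\mathbb E\|P_j\|_F^2=d,\qquad\mathbb E\|P_j-I\|_F^2\le\mathbb E\|P_j^2-I\|_F^2\le\frac{\lambda\operatorname{tr}H_U^{-1}}L\le dr.\tag{11}$$

Define the input, output and state of epoch $j$ by
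$$a_j=O_j^{\mathsf T}(\hat e_k)_k,\qquad o_j=O_j^{\mathsf T}(\omega_k)_k,\qquad X_j=\sqrt{c/\varepsilon}\,(x^{jL}-x^*),$$
where $k$ runs over the epoch. Let $\mathcal G$ be generated by $x^*$, all indices, and the components of the noise orthogonal to the ranges of the $O_j$. The $a_j$ are independent $\mathcal N(0,I_d)$ vectors, independent of $\mathcal G$.

Hold $\mathcal G$ fixed and change finitely many inputs, marking the changed quantities by primes. Summing (7) over an epoch gives
$$\|X_j-X_j'\|^2-\|X_{j-1}-X_{j-1}'\|^2\le\|a_j-a_j'\|^2-\|o_j-o_j'\|^2.\tag{12}$$
We also have $\|X_j\|_*^2\le2r$. Define
$$G_t=\langle o_j,a_{j-t}\rangle_*,\qquad\Sigma_k=G_0+\dots+G_k .$$
These numbers do not depend on $j$, and $G_t=0$ for $t<0$.

**Step 2: early partial sums.** By Lemma 1, a unit change in one input changes every iterate by at most $\gamma\sigma\sqrt{\lambda L/w}$. It therefore changes $o_j+(c-1)a_j$ by at most $2\gamma\lambda L$. Gaussian integration by parts gives
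$$|G_t+(c-1)\mathbf 1\{t=0\}|\le2\gamma\lambda L .$$
With $k_0=\lfloor\sqrt r/(\gamma\lambda L)\rfloor$, it follows that
$$\Sigma_k\le-1+o(1)\quad\text{uniformly for }0\le k\le k_0.\tag{13}$$

**Step 3: a late partial sum.** Let $m=\lceil1/(\gamma\mu L\sqrt r)\rceil$ and $K=mL$. Put $\xi_k=H_U^{-1/2}U^{\mathsf T}\hat A_k^{\mathsf T}\hat e_k$, which is the sum of the vectors $\zeta$ drawn at step $k$. Let $\hat Q_k$ be $Q$ with its last factor $H$ replaced by $\hat A_k^{\mathsf T}\hat A_k$. Then
$$\sum_{j=1}^mP_ja_j=\frac1{\sqrt L}\sum_{k=1}^K\xi_k,\qquad\sum_{j=1}^mP_jo_j=\frac1{\sqrt L}\sum_{k=1}^K\big(c\hat Q_k(x^{k-1}-x^*)-(c-1)\xi_k\big).$$
The matrix $\hat Q_k$ has mean $Q$ and is independent of the past. The noise at steps $\ge k$ is centered and independent of $x^{k-1}-x^*$ and of all indices. Stationarity and Lemma 3 therefore give
$$\frac1m\Big\langle\sum_{j=1}^mP_jo_j,\sum_{j=1}^mP_ja_j\Big\rangle_*=\frac cK\sum_{k=0}^{K-1}\langle Q(x^0-x^*),S_k\rangle_*-(c-1)\ge1-O(r^{1/4}).$$

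Let $\mathbf a$, $\mathbf o$ and $\mathbf P$ stack the $a_j$, $o_j$ and $P_j$ for $1\le j\le m$. By (12), $\mathbf o$ is a $1$-Lipschitz function of $\mathbf a$ when everything else is fixed. Gaussian integration by parts shows that $J=\mathbb E[\mathbf o\mathbf a^{\mathsf T}\mid\mathcal G]$ has norm at most one.

The left side of the last display equals $\mathbb E\operatorname{tr}(\mathbf P^{\mathsf T}J\mathbf P)/(md)$. Replacing every $P_j$ by $I$ turns it into $\frac1m\sum_{k<m}\Sigma_k$, and by (11) changes it by at most $2\sqrt r$. Thus $\Sigma_{k_1}\ge1-o(1)$ for some $k_1<m$. By (13), $k_1>k_0$ for large $\chi$.

**Step 4: conclusion.** We have
$$\sum_{k_0<t\le k_1}\frac1t\le1+\ln\frac{k_1}{k_0+1}\le1+\ln\frac\chi r=(1+o(1))\ln\chi .$$
Lemma 6 now gives $2r\ln\chi\ge\pi^2-o(1)$. ∎

### B.1 Technical Lemmas for the Proof of Theorem 2

The first lemma transfers the nonlinear inequality (12) to the sequence $G$ by reflecting the noise.

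**Lemma 5.** *Convolution with $G$ has norm at most one on square-summable sequences indexed by $\mathbb Z$. If finitely many such sequences $f^l$ satisfy $\sum_lf^l(f^l)^{\mathsf T}\preceq I$, then*
$$\sum_l\sum_{j\ge1}\big((G*f^l)_j^2-(f^l_j)^2\big)\le2r.\tag{14}$$

*Proof.* First let the $f^l$ be orthonormal and finitely supported. The random vectors $Z_l=\sum_jf^l_ja_j$ are orthonormal for $\langle\cdot,\cdot\rangle_*$. The reflection $a_j'=a_j-2\sum_lf_j^lZ_l$ preserves the law of the inputs and sends $Z_l$ to $-Z_l$. Consequently
$$\|a_j-a_j'\|_*^2=4\sum_l(f_j^l)^2,\qquad\langle o_j-o_j',Z_l\rangle_*=2(G*f^l)_j,\qquad\|X_0-X_0'\|_*^2\le8r .$$
Bessel's inequality gives $\|o_j-o_j'\|_*^2\ge4\sum_l(G*f^l)_j^2$. Taking expectations in (12) and summing over $j\ge1$ proves (14).

For a single sequence supported on $j\ge1$, we have $X_0=X_0'$, so the same calculation gives $\|G*f\|\le\|f\|$. Translation invariance and density prove the norm bound.

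The left side of (14) is linear in $\sum_lf^l(f^l)^{\mathsf T}$. Every finite matrix between $0$ and $I$ is a convex combination of orthogonal projections. This proves (14) for all finitely supported families. Truncation and the norm bound give the general case. ∎

**Lemma 6.** *Suppose that $r\to0$, that $0\le k_0<k_1$, and that $\Sigma_{k_1}-\Sigma_{k_0}\ge2-o(1)$. Then*
$$2r\sum_{k_0<t\le k_1}\frac1t\ge\pi^2-o(1).$$

*Proof.* A *past* is a finitely supported sequence $f=(f_0,f_1,\dots)$, where $f_t$ is placed at time $-t$. Let $\mathbf 1_t$ be the unit impulse of age $t$. Define $(\Gamma f)_j=\sum_tG_{j+t}f_t$ for $j\ge1$, and let $T$ be convolution with $G$ on sequences indexed by $j\ge1$. Then $\|T\|\le1$. Applying (14) to the impulses gives $\|\Gamma\|^2\le\sum_t\|\Gamma\mathbf 1_t\|^2\le2r$.

Put $\rho=(2r)^{1/3}$ and define the available storage
$$V(f)=\sup_h\big\{\|\Gamma f+Th\|^2-(1+\rho)\|h\|^2\big\}.$$
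The supremum is attained at $h=Rf$, where $R=((1+\rho)I-T^{\mathsf T}T)^{-1}T^{\mathsf T}\Gamma$. Thus $V$ is a nonnegative quadratic form, and $\|R\|^2\le2r/\rho^2=\rho$.

Join the past $\mathbf 1_t$ to the future $R\mathbf 1_t$ and divide by $\sqrt{1+\rho}$. Any finite collection of these sequences satisfies the hypothesis of Lemma 5. Therefore
$$\sum_{t\ge0}V(\mathbf 1_t)\le r':=2r(1+\rho).\tag{15}$$

Let $f^-=(f_1,f_2,\dots)$. Restricting the supremum in $V(f^-)$ to $h_1=f_0$ gives
$$|f|^2:=V(f^-)-V(f)+(1+\rho)f_0^2\ \ge\ \Big(\sum_tG_tf_t\Big)^2.\tag{16}$$
The left side is a nonnegative quadratic form, so $|\cdot|$ is a Euclidean seminorm. For $t\ge1$ we have $|\mathbf 1_t|^2=V(\mathbf 1_{t-1})-V(\mathbf 1_t)$. Hence $V(\mathbf 1_t)$ is nonincreasing, and summation by parts in (15) gives
$$\sum_{t\ge1}t|\mathbf 1_t|^2\le r'.\tag{17}$$

Let $p_k=\mathbf 1_0+\dots+\mathbf 1_k$ and $p_{-1}=0$, so that $p_k^-=p_{k-1}$. By the Cauchy–Schwarz inequality for $V$, monotonicity and (15),
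$$|V(p_k)-V(p_{k-1})|\le V(\mathbf 1_k)+2\sum_{t<k}\sqrt{V(\mathbf 1_t)V(\mathbf 1_k)}\le2r' .$$
It follows that $|p_k|=1+o(1)$ uniformly in $k\ge0$.

Consider the polygon $p_{k_0},p_{k_0+1},\dots,p_{k_1}$. By (17) its edges have length at most $\sqrt{r'}$, so it stays outside the ball of radius $1-o(1)$ about the origin. By (16) its endpoints are at distance at least $2-o(1)$, so the angle between them is $\pi-o(1)$. Radial projection onto the ball does not increase length, and the polygon therefore has length at least $\pi-o(1)$. Finally, (17) gives
$$\pi-o(1)\le\sum_{k_0<t\le k_1}|\mathbf 1_t|\le\Big(r'\sum_{k_0<t\le k_1}\frac1t\Big)^{1/2}.\qquad∎$$

## C Proof of Theorem 3

In the subsampling problem, the columns of $U$ are the normalized indicators of the patches. Thus $\lambda=1$, $\operatorname{tr}H=d$ and $H_U=I/N$, which gives $\chi=N$.

**Step 1: algebraic identities.** The standard trigonometric sums give
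$$(Mu)_j=\sqrt{\nu_j}\sin\phi\Big(1+2\sum_{i=1}^{j-1}\cos2i\phi\Big)=v_j,\qquad\langle u,v\rangle=\sin\phi\sum_{j=1}^N\sin\psi_j=\sin^2N\phi=1 .$$
Hence $Fu=0$. With $v_j'=\sqrt{\nu_j}\cos\psi_j$, we have $M+M^{\mathsf T}=2vv^{\mathsf T}+2v'v'^{\mathsf T}$, and so $F+F^{\mathsf T}\succeq0$. This implies $\|(I-\gamma F)z\|\le\|(I+\gamma F)z\|$ for all $z$. The prior (3) is therefore $\kappa$-Lipschitz.

**Step 2: choice of parameters.** The product $\|u\|^2\|v\|^2$ does not depend on $\nu_0$ and is continuous in $\theta\ge1$. It satisfies
$$\theta^{N-1}\sin^4\phi\le\|u\|^2\|v\|^2\le\frac{\pi^2}4\theta^{N-1}.$$
Since $N>\pi^2/4$, it equals $N$ for some $\theta>1$, and then
$$N\ln\theta\ge\ln(4N/\pi^2).\tag{18}$$
Choose $\nu_0$ so that $\|v\|=1$. Now $\|u\|^2=N$ and $\langle u,v\rangle=1$. The all-ones patch and the indicator of the observed pixel have the same Gram matrix as $u$ and $v$. An orthogonal change of basis identifies the two pairs.

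**Step 3: the error.** The matrix $M$ is triangular with positive diagonal. By Lemma 7, it remains to bound $\int_0^\infty\|\dot z\|^2dt$, where $z(t)=e^{-tM}u$ and hence $\dot z=-e^{-tM}v$.

Let $q_j=(\sin\psi_j,\cos\psi_j)\in\mathbb R^2$ and $W_j=\sum_{l<j}\sqrt{2\nu_l}\,z_lq_l$. From (2),
$$\dot z_j+\nu_jz_j=-\sqrt{2\nu_j}\langle q_j,W_j\rangle,\qquad\frac d{dt}\sum_{l<j}z_l^2=-\|W_j\|^2 .$$
The second identity gives $\int_0^\infty\|W_j\|^2dt=\sum_{l<j}u_l^2$. Square the first identity and integrate, using $\int_0^\infty2z_j\dot z_j\,dt=-u_j^2$. After dropping the nonnegative term $\nu_j^2\int z_j^2$, we obtain
$$\int_0^\infty\dot z_j^2\,dt\le\nu_j\Big(u_j^2+2\sum_{l<j}u_l^2\Big)\le\Big(1+\frac2{\theta-1}\Big)\sin^2\phi\le\frac{\pi^2}{4N^2}\Big(1+\frac2{\ln\theta}\Big).$$
Summing over $j$ and using (18) proves the theorem. ∎

### C.1 Technical Lemma for the Proof of Theorem 3

**Lemma 7.** *Let $u$ be the all-ones patch and $v$ the indicator of the observed pixel. Let $M$ be any real matrix with $Mu=v$ whose eigenvalues have positive real parts. Define $\mathsf D$ by (3), with $\tau=1/(2\gamma)$. For small $\gamma$, the forward pass with $\kappa=1$ is stable, and $\ell_\infty$ is continuous at $\kappa=1$. Its value there satisfies*
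$$\lim_{\gamma\to0}\frac{\ell_\infty}{\varepsilon d}=\int_0^\infty\|e^{-tM}v\|^2dt .$$

*Proof.* Since $Fu=0$, the error on each patch obeys
$$x^k-x^*=J_\kappa(x^{k-1}-x^*)+\gamma\bar e_kv-\tfrac12(1-\kappa)x^*,\qquad J_\kappa=\tfrac12(I+\mathsf D)-\gamma vv^{\mathsf T},$$
where the $\bar e_k$ are independent $\mathcal N(0,\sigma^2/w)$. We have
$$J_1=(I+\gamma F)^{-1}-\gamma vv^{\mathsf T}=I-\gamma M+O(\gamma^2).$$
Its spectral radius is below one for small $\gamma$, which proves stability and continuity.

At $\kappa=1$, the stationary covariance on a patch is $\varepsilon Y_\gamma$, where $(Y_\gamma-J_1Y_\gamma J_1^{\mathsf T})/\gamma=vv^{\mathsf T}$. The linear operator on the left converges to the invertible operator $Y\mapsto MY+YM^{\mathsf T}$. Hence $Y_\gamma\to\int_0^\infty e^{-tM}vv^{\mathsf T}e^{-tM^{\mathsf T}}dt$. Taking traces completes the proof. ∎

## D Proof of Theorem 4

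**Part (a).** Write $\mathsf D(x)=Wx+\mathsf D(0)$ with $W$ symmetric. Put $M=H+\tau(I-W)\succ0$ and $J=I-\gamma M$, so that $\|J\|\le\eta$. Given $x^*$, the mean of the equilibrium is $M^{-1}(Hx^*+\tau\mathsf D(0))$. With $Y=(M^{-1}H-I)U$, the mean squared bias is at least $s^2\|Y\|_F^2$.

Given $x^*$, the centered iterates follow a linear recursion with matrix $J$, driven by martingale differences. The fresh measurement noise contributes covariance $\gamma\varepsilon H$ to each difference and is uncorrelated with the rest of it. Since $J$ is symmetric and $I-J^2\preceq2\gamma M$, the conditional variance is at least
$$\gamma\varepsilon\operatorname{tr}\big(H(I-J^2)^{-1}\big)\ge\frac\varepsilon2\operatorname{tr}\big(H^{1/2}M^{-1}H^{1/2}\big).$$
Restricting the last trace to the orthonormal columns of $H^{1/2}UH_U^{-1/2}$ gives
$$\operatorname{tr}\big(H^{1/2}M^{-1}H^{1/2}\big)\ge d+\operatorname{tr}\big(H_U^{-1}U^{\mathsf T}HY\big)\ge d-\sqrt{\lambda d/\mu}\,\|Y\|_F ,$$
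where we used $\|H_U^{-1}U^{\mathsf T}H\|_F^2\le\lambda\operatorname{tr}H_U^{-1}$. Add the bias and minimize over $\|Y\|_F$. Since $s^2\ge\varepsilon/(\gamma\mu)$ by (4),
$$\ell_\infty\ge\frac{\varepsilon d}2-\frac{\varepsilon^2\lambda d}{16\mu s^2}\ge\Big(1-\frac{\gamma\lambda}8\Big)\frac{\varepsilon d}2 .$$

For subsampling, the value $1/2$ is attained in the limit by Lemma 7 with $M=vv^{\mathsf T}+I-uu^{\mathsf T}/N$. This matrix is positive definite, the corresponding $F$ is symmetric and positive semidefinite, and the integral equals $\frac12\langle v,M^{-1}v\rangle=\frac12$.

**Part (b).** For $\Lambda>1$, put
$$v_2=\frac{u-v/\Lambda}{\Lambda-1/\Lambda},\qquad v_1=v-v_2 .$$
These vectors form a basis of the span of $u$ and $v$. Define $Mv_1=\Lambda v_1$ and $Mv_2=v_2/\Lambda$, and let $M$ be the identity on the orthogonal complement of this span. Then $M^{-1}v=v_1/\Lambda+\Lambda v_2=u$, and
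$$\int_0^\infty\|e^{-tM}v\|^2dt\le\frac{\|v_1\|^2}\Lambda+\Lambda\|v_2\|^2\longrightarrow0\qquad(\Lambda\to\infty).$$
Fix $\Lambda$ so that the integral is at most $\delta$, and apply Lemma 7 with $\kappa=1$. The resulting prior is $I+O(\gamma)$. ∎
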